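# The Exact Price of Imperfect Annotations in Robust Learning over Unmeasured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Human annotations can stand in for an unmeasured variable when we train a model to withstand shifts in that variable. Srivastava, Hashimoto and Liang (2020) bound the resulting excess risk by $(K_fK_g-1)R^*+M\epsilon$. Here $K_fK_g$ is the metric distortion of the annotations, $\epsilon$ is their scaled Wasserstein error, $R^*$ is the optimal robust risk and $M$ bounds the loss. The first term persists even for noiseless annotations. We show that it can be removed under the smoothness assumption from which their objective is derived. We give a convex objective with excess risk at most
$$M\,\frac{\epsilon}{1+\epsilon^2/\rho},\qquad \rho=\alpha^{-2}-1,$$
where $\alpha$ is the subpopulation size and $\epsilon$ is capped at $\min\{1,\sqrt\rho\}$. For all parameter values, this is the exact minimax excess risk over deterministic learning rules. Without smoothness, we strengthen the original bound for the original estimator. We also find the exact minimax excess risk for the worst-case subpopulation loss itself, which scales as the square root of the annotation error.

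## 1 Introduction

A model can fail after deployment because of a change in a variable that nobody recorded. Srivastava et al. [1] address this by asking people to supply a plausible value of the missing variable for each training example. Their method, UV-DRO, then minimizes the worst-case loss over subpopulations defined by the features and the annotations. Annotations are imperfect, so some robustness is lost. How much of this loss is unavoidable?

Consider the rotated digits studied in [1]. Suppose that annotators round the unrecorded angle to one of $N$ evenly spaced directions and report a phrase for it. For large $N$, these annotations carry nearly all the relevant information. The guarantee in [1] does not reflect this. It needs a Lipschitz map from angles to annotations, and rounding is discontinuous. It also multiplies the optimal risk by a distortion factor that depends on how the phrases are embedded. Our bound in this example is $O(1/N)$ for every embedding that keeps the phrases distinct.

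Our starting point is to change how the adversary is constrained. UV-DRO restricts it to reweightings with a fixed Lipschitz constant, so a distorted metric changes its power. We allow every reweighting, and subtract the largest gain that annotation error could explain. Computing this gain exactly leads to an optimal learning rule.

We prove three main results.

- With no added assumption, the distortion can be moved from the risk into the Lipschitz constant of the benchmark (Proposition 1). This implies the bound of [1].
- Under the smoothness assumption of [1], the multiplicative term disappears, and we determine the remaining error exactly (Propositions 2 and 4).
- We obtain an exact answer for the worst-case subpopulation loss, for which the risk analyzed in [1] is a surrogate (Propositions 3 and 4).

## 2 Problem Statement

We observe features $x$, a label $y$ and an annotation $\bar c\in\bar{\mathcal C}$. The true unmeasured variable is $c\in\mathcal C$. All spaces are complete separable metric spaces, all metrics are written $d$, and products carry the sum metric. A model $\theta$ has a measurable loss $\ell_\theta(x,y)\in[0,M]$ and conditional risk $\mu_\theta(x,c)=\mathbb E[\ell_\theta\mid x,c]$. Fix $\alpha\in(0,1)$ and let $\rho=\alpha^{-2}-1$.

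### 2.1 The robust risk

Let $\mathcal H_L$ be the set of nonnegative $L$-Lipschitz functions with $\mathbb Eh(x,c)^2\le1$. The risk studied in [1] is
$$R_L(\theta)=\inf_{\eta\in\mathbb R}\ \sup_{h\in\mathcal H_L}\ \frac1\alpha\mathbb E[h(x,c)(\ell_\theta-\eta)]+\eta .$$
We write $R^*=\inf_\theta R_L(\theta)$. The risk without the Lipschitz constraint is $R_\infty$, and the risk with $\bar c$ in place of $c$ is $\bar R_L$.

Call a random variable $U$ a *weight* if $U\ge0$, $\mathbb EU=1$ and $\operatorname{Var}U\le\rho$. Conditional expectations of weights are weights. By duality (Appendix A),
$$R_L(\theta)=\sup\big\{\mathbb E[w(x,c)\ell_\theta]:\ w\ge0,\ w(x,c)\text{ is a weight},\ \operatorname{Lip}(w)\le L/\alpha\big\}.\tag{1}$$

Section 3 of [1] derives $R_L$ by assuming that $(\mu_\theta-\eta)_+/\|(\mu_\theta-\eta)_+\|_2$ is $L$-Lipschitz. This function attains the inner supremum in $R_\infty$, so the assumption implies
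$$R_L(\theta)=R_\infty(\theta)\quad\text{for all }\theta.\tag{S}$$
We use only this consequence, and we say explicitly when we do.

### 2.2 Aligning annotations with unmeasured variables

As in [1], annotation quality is measured through alignments $f:\mathcal C\to\bar{\mathcal C}$ and $g:\bar{\mathcal C}\to\mathcal C$ with Lipschitz constants $K_f$ and $K_g$. Their errors, which we take to be finite, are
$$A_f=\mathbb E\,W_1\big(\bar c\,|\,xy,\ f(c)\,|\,xy\big),\qquad A_g=\mathbb E\,W_1\big(c\,|\,xy,\ g(\bar c)\,|\,xy\big).$$
Proposition 2 of [1] states that a minimizer $\bar\theta$ of $\bar R_L$ satisfies
$$R_L(\bar\theta)-R^*\le(K_fK_g-1)R^*+M\epsilon,\qquad \epsilon=\frac L\alpha(K_gA_f+A_g).\tag{2}$$
The constants are understood to be at least 1, because the alignments act on $(x,c)$ and leave $x$ fixed. Without this convention, (2) fails on the example in Proposition 5(i).

We allow more general alignments in two ways. First, $f$ and $g$ may be Markov kernels, in which case $f(c)$ denotes a fresh draw given $c$. A kernel is $K$-Lipschitz if it is $K$-Lipschitz as a map into the distributions with finite first moment, equipped with $W_1$. Second, we allow $K_f=\infty$, meaning that $f$ is only measurable.

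## 3 Estimation and Optimization

For $t\ge0$, define
$$\psi(t)=\max_{0\le s\le\min\{t,1\}}\frac{\rho s}{\rho+s^2}.$$
The maximum is attained at $s=\min\{t,1,\sqrt\rho\}$. The function $\psi$ is concave, nondecreasing and 1-Lipschitz. It satisfies $\psi(t)<t$ for $t>0$, and $\psi(t)\ge(1-\alpha^2)t$ for $t\le1$.

Given an error budget $a\ge0$, we propose to minimize
$$S_a(\theta)=\sup_{u,v}\Big\{\mathbb E[u\,\ell_\theta]-M\,\psi\big(\mathbb E|u-v|+a\operatorname{Lip}(v)\big)\Big\}.\tag{3}$$
Here $u=u(x,y,\bar c)$ ranges over weights and $v=v(x,\bar c)$ over Lipschitz functions. The adversary pays for the part of its weight that depends directly on the label. It also pays for relying on small differences between annotations.

The objective is convex in $\theta$ whenever the loss is, since it is a supremum of convex functions. It does not involve $L$, $K_f$, $K_g$ or $A_g$.

**Finite sample form.** Let $\hat S_a$ be (3) under the empirical law of $n$ examples. Write $d_{ij}=d(x_i,x_j)+d(\bar c_i,\bar c_j)$ and $\psi^\circ(\beta)=\sup_{t\ge0}\{\psi(t)-\beta t\}$. For a matrix $B$, write $\xi_i(B)=\sum_j(B_{ij}-B_{ji})$. Appendix A shows that
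$$\hat S_a(\theta)=\sup_{\beta\in[0,1]}\Big\{\inf_{\eta\in\mathbb R,\,B\in\mathcal B_\beta}\Big[\frac1\alpha\Big(\frac1n\sum_i\big(\ell_\theta(x_i,y_i)-\xi_i(B)-\eta\big)_+^2\Big)^{1/2}+\eta\Big]-M\psi^\circ(\beta)\Big\},\tag{4}$$
where
$$\mathcal B_\beta=\Big\{B\ge0:\ \max_i|\xi_i(B)|\le\beta M,\ \ \frac1n\sum_{i,j}d_{ij}B_{ij}\le\beta Ma\Big\}.$$
As in [1, 2], the matrix $B$ moves loss between examples. The transport cost now appears as a constraint, and there is one extra scalar to search over.

## 4 Approximation with Annotations

**Effect of distortion.** We first analyze the estimator of [1], allowing its Lipschitz constant to be inflated.

**Proposition 1.** *Let $1\le t\le K_g$, and let $\bar\theta_t$ minimize $\bar R_{tL}$. Then*
$$R_L(\bar\theta_t)\le\frac{K_g}{t}\,\inf_\theta R_{tK_fL}(\theta)+M\epsilon .$$

To compare this with (2), replace $w$ by $1+(w-1)/K$ in (1). For $1\le K<\infty$, this gives
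$$R_{KL}(\theta)\le KR_L(\theta)-(K-1)\mathbb E\ell_\theta\le KR_L(\theta).\tag{5}$$
Proposition 1 therefore implies (2) at $t=1$, and gives at least as good a bound for every other $t$. It also removes a hypothesis. The proof in [1] assumes that rescaled pullbacks of test functions lie in $\mathcal H_L$, which includes an $L_2$ bound that Lipschitz continuity does not provide.

Under (S), the choice $t=K_g$ gives excess risk at most $M\epsilon$. Our main result improves this to the optimal value, using a bound on $A_f$ in place of knowledge of $L$ and $K_g$.

**Proposition 2.** *Let $a\ge A_f$ and $\epsilon_a=\frac L\alpha(K_ga+A_g)$. For every $\theta$,*
$$R_L(\theta)-M\psi(\epsilon_a)\le S_a(\theta)\le R_\infty(\theta).\tag{6}$$
*Consequently, under (S), every minimizer $\hat\theta$ of $S_a$ satisfies*
$$R_L(\hat\theta)-R^*\le M\psi(\epsilon_a).$$

With $a=A_f$, the right side of (2) is replaced by $M\psi(\epsilon)$. The multiplicative term is gone, the additive term is smaller, and $f$ need not be continuous.

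In the rotation example, let $f$ round an angle to its phrase and let $g$ send a phrase to its angle. Then $A_f=0$ and $A_g\le\pi/N$. The map $g$ is Lipschitz because there are finitely many phrases. Under (S), the excess risk is thus at most $\pi LM/(\alpha N)$.

The guarantee carries over to finite samples at a rate that does not depend on the dimension of the annotations.

**Corollary 1.** *Assume (S). Suppose that $f$ and $g$ are Lipschitz maps, the losses are Lipschitz in $(x,y)$ uniformly in $\theta$, and $\bar{\mathcal C}$ has finite diameter. Suppose also that $(x,y,c)$ ranges over a bounded subset of a normed space of dimension $k>4$. Set $r_n=n^{-1/k}\log n$ and $a=A_f+r_n$. With probability tending to one over $n$ i.i.d. examples, every minimizer of $\hat S_a$ has excess risk at most $M\psi(\epsilon)+O(r_n)$.*

**The worst-case subpopulation loss.** The quantity that UV-DRO sets out to control is the largest average loss over subpopulations of size at least $\alpha$. For a variable $e$, this is the conditional value-at-risk [2, 3]
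$$C(\theta;e)=\sup_{\substack{0\le h\le1\\ \mathbb Eh=\alpha}}\frac1\alpha\mathbb E[h(x,e)\ell_\theta]=\min_{\eta\in[0,M]}\Big\{\eta+\frac1\alpha\mathbb E\big(\mathbb E[\ell_\theta\mid x,e]-\eta\big)_+\Big\}.\tag{7}$$
Bound (2) does not compare a learned model with the best model for $C(\cdot\,;c)$. To make that comparison, define
$$T_a(\theta)=\inf\big\{C(\theta;c'):\ \mathbb E\,d(\bar c,c')\le a\big\},$$
where $c'\in\bar{\mathcal C}$ may be coupled with $(x,y,\bar c)$ in any way. This objective depends only on the observed distribution. Let $\gamma=(1-\alpha)/\alpha$ and
$$\chi(\delta)=\min\Big\{1-\alpha,\ \sqrt{\gamma\delta+\delta^2/4}-\delta/2\Big\}.$$

**Proposition 3.** *Let $\alpha\le1/2$ and $a\ge A_f$. Suppose that every $\mu_\theta$ has a version that is $\lambda$-Lipschitz in $c$. Then every minimizer $\hat\theta$ of $T_a$ satisfies*
$$C(\hat\theta;c)-\inf_\theta C(\theta;c)\le M\chi\Big(\frac{\lambda(K_ga+A_g)}{M}\Big)\le\sqrt{\gamma\lambda M(K_ga+A_g)}.$$

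This result needs neither (S) nor any smoothness in $x$. Proofs for this section are in Appendix B.

## 5 Matching Lower Bounds

Call two problems *indistinguishable* if they have the same models, the same losses and the same law of $(x,y,\bar c)$. A learning rule behaves identically on such problems, even with unlimited data.

**Proposition 4.** *Fix $M>0$, $K_g\ge1$ and $a,b\ge0$. In each case below, there are two indistinguishable problems with a $K_g$-Lipschitz $g$, $A_f\le a$ and $A_g\le b$, such that every model has the stated excess risk in one of them.*

1. *For any $\alpha\in(0,1)$ and $L>0$, both problems satisfy (S), the alignments are linear maps, and the excess $R_L$ risk is $M\psi\big(\frac L\alpha(K_ga+b)\big)$.*
2. *For any $\alpha\le1/2$ and $\lambda>0$, both problems have $\lambda$-Lipschitz conditional risks, and the excess $C$ risk is $M\chi\big(\lambda(K_ga+b)/M\big)$.*

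Propositions 2 and 3 therefore give the exact minimax excess risk over deterministic rules. A randomized rule must incur at least half of these values in expectation.

The next result shows that the change of estimator, the smoothness condition and some knowledge of annotation quality are each necessary.

**Proposition 5.** *Fix $\alpha$, $L$ and $M$.*

*(i) For every $K_g>1$, there are problems with (S), $K_f=1$ and $A_f=A_g=0$ on which the minimizer $\bar\theta$ of $\bar R_L$ has $R_L(\bar\theta)/R^*$ arbitrarily close to $K_g$.*

*(ii) Without (S), for all finite $K_f,K_g\ge1$, there are indistinguishable pairs with $A_f=A_g=0$ such that every model has $R_L(\theta)/R^*$ arbitrarily close to $K_fK_g$ in one of the two problems.*

*(iii) There are indistinguishable pairs with (S) and arbitrarily small $\epsilon$, but different $(K_g,A_f)$, such that every model has excess risk $M\psi(1)/2$ in one of the two problems.*

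On the problems in (i), the minimizer of $S_0$ has zero excess risk. The constructions are in Appendix C.

## 6 Related Works and Discussion

The setting, the alignment measures and the strategy of transferring test functions in both directions come from Srivastava et al. [1]. We know of no later improvement of their bound (2). The variational objective and its transport dual are due to Duchi et al. [2], who also treat confounders with a bounded effect on the conditional risk. Li et al. [4] estimate (7) when the relevant attributes are observed. For finitely many noisy groups, Wang et al. [5] give tight bounds on fairness violations in terms of the distance between true and noisy group distributions.

Several of our tools have precedents. The clipping in Lemma 1 adapts the flattest approximation from majorization theory [6, 7]. Minimizing a functional over a neighborhood of the data, as $T_a$ does, follows Donoho's approach to one-sided inference [8]. Square-root rates like the one in Proposition 3 arise when decisions are based on nearly calibrated forecasts. There, Hartline et al. [9] and Gopalan et al. [10] use smoothing to obtain bounds that are tight up to constants. Our proof also smooths a threshold, but it concerns a different risk and yields the exact value.

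**Discussion.** When the conditional risk is smooth, distortion matters only through the product $K_gA_f$. A poor embedding of accurate annotations then costs nothing at the population level. Some questions remain open. We have not determined the exact value for randomized rules, we have no efficient algorithm for $T_a$, and we do not claim that the rate in Corollary 1 is optimal. We have also not evaluated (4) on crowdsourced data.

## A Derivation of the Dual Forms

**Proof of (1).** For $m\in[0,1]$, let $\Phi(m)=\sup\{\mathbb E[h\ell_\theta]:h\in\mathcal H_L,\ \mathbb Eh=m\}$. The set $\mathcal H_L$ is convex and contains the constants in $[0,1]$, so $\Phi$ is finite and concave. For every $\eta$,
$$\sup_{h\in\mathcal H_L}\mathbb E[h(\ell_\theta-\eta)]=\sup_{m\in[0,1]}\{\Phi(m)-\eta m\}\ge\Phi(\alpha)-\eta\alpha .$$
Equality holds when $\eta$ is a supergradient of $\Phi$ at the interior point $\alpha$. Hence $R_L=\Phi(\alpha)/\alpha$, which is (1) with $w=h/\alpha$. The argument also covers $L=\infty$ and bounded losses of either sign. ∎

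**Proof of (4).** We may treat $u$ as a vector in $\mathbb R^n$, because averaging it over identical examples cannot decrease the objective. A vector $v$ extends to an $s$-Lipschitz function exactly when $v_i-v_j\le sd_{ij}$ for all $i,j$.

Since $\psi$ is concave with slopes in $[0,1]$, we have $\psi(t)=\min_{\beta\in[0,1]}\{\beta t+\psi^\circ(\beta)\}$. Substitute this into (3), and fix $\beta$ and $u$. Linear programming duality gives
$$\min_{\substack{v,\ s\ge0\\ v_i-v_j\le sd_{ij}}}\beta M\Big(\frac1n\sum_i|u_i-v_i|+as\Big)=\max_{B\in\mathcal B_\beta}\frac1n\sum_iu_i\xi_i(B).$$
To see this, write $\beta M|u_i-v_i|=\max_{|\zeta_i|\le\beta M}\zeta_i(u_i-v_i)$ and give the constraints multipliers $B_{ij}/n$. Minimizing over $v$ forces $\zeta=\xi(B)$, and minimizing over $s$ gives the transport constraint.

The remaining objective $\frac1n\sum_iu_i(\ell_\theta(x_i,y_i)-\xi_i)$ is affine in each of $u$ and $\xi$, and both range over compact convex sets. Exchange the maximum and minimum. Then apply (1) with $L=\infty$ to the maximum over $u$. ∎

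## B Proofs of the Approximation Bounds

Optimal transport plans can be chosen measurably in $(x,y)$ [11, Corollary 5.22]. The gluing lemma then gives two couplings, each preserving the laws of $(x,y,c)$ and $(x,y,\bar c)$.

- The *forward coupling* includes a variable $c'$ whose law given $(x,y,c)$ is $f(c)$, with $\mathbb Ed(\bar c,c')=A_f$.
- The *backward coupling* includes a variable $\tilde c$ whose law given $(x,y,\bar c)$ is $g(\bar c)$, with $\mathbb Ed(c,\tilde c)=A_g$.

In the forward coupling, every integrable function $W$ of $(x,c')$ satisfies
$$\mathbb E[W\ell_\theta]=\mathbb E\big[\mathbb E[W\mid x,c]\,\ell_\theta\big].\tag{8}$$
We also use $\mathbb E[(U-W)\ell_\theta]\le M\,\mathbb E(U-W)_+$ throughout.

### B.1 Proof of Proposition 1

A transported weight can violate both moment constraints. The following lemma restores them without increasing the Lipschitz constant.

**Lemma 1.** *Let $U$ be a weight and let $V\ge0$ be integrable. There are $0\le t_-\le1\le t_+\le\infty$ such that $W=\min\{\max\{V,t_-\},t_+\}$ is a weight and $\mathbb E(U-W)_+\le\mathbb E|U-V|$.*

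*Proof.* Let $P=\mathbb E(V-U)_+$ and $N=\mathbb E(U-V)_+$, so that $P-N=\mathbb EV-1$. It suffices to find a weight of the stated form with $\mathbb E(V-W)_+\le P$, since then $\mathbb E(U-W)_+\le N+P$.

If $\mathbb E(V-1)_+\le P$, take $t_-=t_+=1$.

Otherwise, we also have $\mathbb E(1-V)_+=\mathbb E(V-1)_+-(P-N)>N$. By continuity, choose $t_+\in(1,\infty]$ and $t_-\in[0,1)$ with $\mathbb E(V-t_+)_+=P$ and $\mathbb E(t_--V)_+=N$. Then $\mathbb E(V-W)_+=P$ and $\mathbb EW=\mathbb EV+N-P=1$.

For $t\in[t_-,t_+)$,
$$\mathbb E(W-t)_+=\mathbb E(V-t)_+-P\le\mathbb E(U-t)_+ .$$
For $t<t_-$ the left side equals $1-t$, and for $t\ge t_+$ it equals 0. In both cases it is again at most $\mathbb E(U-t)_+$. Integrating over $t\ge0$ gives $\mathbb EW^2\le\mathbb EU^2$. ∎

*Proof of Proposition 1.* Fix $L'>0$ and a function $\bar w$ that is feasible in (1) for $\bar R_{L'}$. In the forward coupling, set $U=\bar w(x,\bar c)$ and $V=\bar w(x,c')$. Then $\mathbb E|U-V|\le L'A_f/\alpha$.

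Lemma 1 gives a weight $W$ that is a nonnegative $(L'/\alpha)$-Lipschitz function of $(x,c')$. Integrating this function against $f$ shows that the weight $\mathbb E[W\mid x,c]$ is $(K_fL'/\alpha)$-Lipschitz. By (8),
$$\bar R_{L'}(\theta)\le R_{K_fL'}(\theta)+ML'A_f/\alpha .$$
The same argument in the backward coupling gives $R_L(\theta)\le\bar R_{K_gL}(\theta)+MLA_g/\alpha$.

Apply (5) to $\bar R$ with $K=K_g/t$, and use the optimality of $\bar\theta_t$. For every $\theta$,
$$R_L(\bar\theta_t)\le\frac{K_g}t\bar R_{tL}(\theta)+\frac{MLA_g}\alpha\le\frac{K_g}tR_{tK_fL}(\theta)+\frac{ML}\alpha(K_gA_f+A_g).\qquad∎$$

### B.2 Proof of Proposition 2

The function $\psi$ comes from the following inequality.

**Lemma 2.** *Let $U$ be a weight, let $\mathcal G$ be a $\sigma$-field, and let $V$ be a $\mathcal G$-measurable real random variable. Then*
$$\mathbb E\big(U-\mathbb E[U\mid\mathcal G]\big)_+\le\psi(\mathbb E|U-V|).$$

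*Proof.* Let $Z=U-\mathbb E[U\mid\mathcal G]$ and $I=\mathbf 1\{Z>0\}$. Define
$$m=\mathbb E[Z_+\mid\mathcal G],\qquad q=\mathbb E[I\mid\mathcal G],\qquad r=\max\{q,1-q\}.$$
We may assume $\mathbb Em>0$. Since $I-q$ has conditional mean zero,
$$m=\mathbb E[(U-V)(I-q)\mid\mathcal G]\le r\,\mathbb E\big[|U-V|\ \big|\ \mathcal G\big].$$
This also holds with $V$ replaced by 0. Hence
$$s:=\mathbb E[m/r]\le\min\{\mathbb E|U-V|,\,1\}.$$

Put $k=m(1-r)/r$, so that $m+k=m/r$. Where $m>0$ we have $0<q<1$, and so $0<k\le m$. On this event, the conditional Cauchy–Schwarz inequality applied to $m=\mathbb E[Z(I-q)\mid\mathcal G]$ gives
$$\mathbb E[Z^2\mid\mathcal G]\ge\frac{m^2}{r(1-r)}=\frac{m(m+k)^2}{k}=:F(m,k).$$
With $F(0,0)=0$, the bound $\mathbb E[Z^2\mid\mathcal G]\ge F(m,k)$ also holds where $m=0$.

The function $F$ is convex on the cone $\{0<k\le m\}$. Indeed, with $z=m/k\ge1$, its Hessian is
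$$\begin{pmatrix}6z+4&1-3z^2\\1-3z^2&2z^3\end{pmatrix},$$
which has positive diagonal and determinant $3z^4+8z^3+6z^2-1>0$. Convexity extends to the origin because $F(tm,tk)=t^2F(m,k)\le tF(m,k)$ for $t\in[0,1]$.

Jensen's inequality now gives
$$\rho\ge\mathbb EZ^2\ge F(\mathbb Em,\ s-\mathbb Em)=\frac{s^2\,\mathbb Em}{s-\mathbb Em}.$$
Rearranging, $\mathbb Em\le\rho s/(\rho+s^2)\le\psi(\mathbb E|U-V|)$. ∎

*Proof of Proposition 2.* For the upper bound in (6), fix $u$ and $v$. In the forward coupling, let $U=u(x,y,\bar c)$, $V=v(x,c')$ and $W=\mathbb E[U\mid x,c']$. Then $\mathbb E|U-V|\le\mathbb E|u-v|+a\operatorname{Lip}(v)$. By Lemma 2,
$$\mathbb E[u\ell_\theta]-M\psi\big(\mathbb E|u-v|+a\operatorname{Lip}(v)\big)\le\mathbb E[W\ell_\theta].$$
The right side is at most $R_\infty(\theta)$ by (8), because $\mathbb E[W\mid x,c]$ is a weight.

For the lower bound, fix $w$ feasible in (1). In the backward coupling, let
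$$u=\mathbb E[w(x,c)\mid x,y,\bar c],\qquad v(x,\bar c)=\int w(x,e)\,g(de\mid\bar c).$$
Then $u$ is a weight, $\mathbb E[u\ell_\theta]=\mathbb E[w\ell_\theta]$, and $\operatorname{Lip}(v)\le K_gL/\alpha$. Since $v=\mathbb E[w(x,\tilde c)\mid x,y,\bar c]$, we also have
$$\mathbb E|u-v|\le\mathbb E|w(x,c)-w(x,\tilde c)|\le LA_g/\alpha .$$
Thus $S_a(\theta)\ge\mathbb E[w\ell_\theta]-M\psi(\epsilon_a)$. Taking the supremum over $w$ proves (6).

Finally, under (S), every $\theta$ satisfies
$$R_L(\hat\theta)-M\psi(\epsilon_a)\le S_a(\hat\theta)\le S_a(\theta)\le R_\infty(\theta)=R_L(\theta).\qquad∎$$

### B.3 Proof of Corollary 1

Let $\Gamma$ be the Lipschitz constant of the losses, and let $P$ be the law of $(x,y,c)$. Extend each example independently by two unobserved values of $c$: a value $c_i^f$ from the forward coupling and a value $c_i^g$ from the backward coupling. Define
$$\hat A_f=\frac1n\sum_id(\bar c_i,f(c_i^f)),\qquad\hat A_g=\frac1n\sum_id(g(\bar c_i),c_i^g).$$
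These are averages of bounded i.i.d. variables, so they are within $O_P(n^{-1/2})$ of $A_f$ and $A_g$.

Let $\omega$ be the larger of the $W_2$ distances from $P$ to the empirical laws of $(x_i,y_i,c_i^f)$ and $(x_i,y_i,c_i^g)$. For a law with bounded support in dimension $k>4$, the expected squared $W_2$ distance to its empirical law is $O(n^{-2/k})$ [12, Theorem 1]. Hence $\omega=O_P(n^{-1/k})$. With probability tending to one,
$$\hat A_f+K_f\omega\le a,\qquad\hat A_g+\omega\le A_g+r_n .$$
Condition on such a sample, and let $J$ be a uniformly random index.

First couple $(x,y,c)\sim P$ optimally with $(x_J,y_J,c_J^f)$. Given an empirical pair $(u,v)$, put $U=u_J$ and $V=v(x,f(c))$. Then
$$\mathbb E|U-V|\le\frac1n\sum_i|u_i-v_i|+a\operatorname{Lip}(v).$$
By Cauchy–Schwarz, replacing $\ell_\theta(x_J,y_J)$ by $\ell_\theta(x,y)$ changes the weighted loss by at most $\Gamma\omega/\alpha$. Lemma 2 with $\mathcal G=\sigma(x,c)$ gives $\hat S_a\le R_\infty+\Gamma\omega/\alpha$.

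Next couple $(x,y,c)$ optimally with $(x_J,y_J,c_J^g)$. Given $w$ feasible in (1), take $u_i=\mathbb E[w(x,c)\mid J=i]$ and $v(x,\bar c)=w(x,g(\bar c))$. Then $\frac1n\sum_i|u_i-v_i|\le L(\hat A_g+\omega)/\alpha$, so
$$\hat S_a\ge R_L-\Gamma\omega/\alpha-M\psi\Big(\frac L\alpha(K_ga+A_g+r_n)\Big).$$
Both bounds hold for all $\theta$ simultaneously. Conclude as in Proposition 2, using that $\psi$ is 1-Lipschitz. ∎

### B.4 Proof of Proposition 3

Rescale the loss and $\lambda$ so that $M=1$, and let $\delta=\lambda(K_ga+A_g)$. The forward coupling and (8) give $T_a(\theta)\le C(\theta;c)$. It therefore suffices to show that
$$\Delta:=C(\theta;c)-C(\theta;c')\le\chi(\delta)$$
for every $\theta$ and every $c'$ with $\mathbb Ed(\bar c,c')\le a$. Assume $\Delta>0$. Let $\nu=\mathbb E[\ell_\theta\mid x,c']$, and let $\eta\in[0,1]$ attain the minimum in (7) for $c'$.

**Locating the threshold.** Since $C(\theta;c)\le1$ and $C(\theta;c')\ge\eta$, we have $\Delta\le1-\eta$. Since $C(\theta;c)\le\mathbb E\ell_\theta/\alpha$ and $C(\theta;c')\ge\eta+(\mathbb E\ell_\theta-\eta)/\alpha$, we have $\Delta\le\gamma\eta$. Using $\gamma\ge1$, these two bounds give
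$$\Delta\le(1-\alpha)(1-\eta)+\alpha\gamma\eta=1-\alpha,\qquad\max\{\eta,1-\eta\}\le1-\Delta/\gamma .\tag{9}$$

**Smoothing the subpopulation.** Let $z=\mu_\theta-\eta$ and $\tau>0$. Let $h(x,c)$ be the projection of $\alpha+z/\tau$ onto $[0,1]$. For any $h^*\in[0,1]$, the projection inequality gives
$$(h^*-h)z\le\tau(h^*-h)(h-\alpha)\le\tau(h^*-\alpha)^2/4 .$$
If $h^*$ is feasible in (7), then $\mathbb E(h^*-\alpha)^2\le\alpha(1-\alpha)$. Taking expectations and the supremum over $h^*$,
$$\alpha\big(C(\theta;c)-\eta\big)\le\mathbb E[h(x,c)(\ell_\theta-\eta)]+\tau\alpha(1-\alpha)/4 .\tag{10}$$

**Transferring to the annotations.** The function $h$ is $(\lambda/\tau)$-Lipschitz in $c$. Hence $v(x,\cdot)=\int h(x,e)\,g(de\mid\cdot)$ takes values in $[0,1]$ and is $(K_g\lambda/\tau)$-Lipschitz. Comparing through $v(x,\bar c)$ gives
$$\mathbb E\,\big|\mathbb E[h(x,c)-v(x,c')\mid x,y]\big|\le\frac\lambda\tau(A_g+K_ga)=\frac\delta\tau .$$
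By (9), $|\ell_\theta-\eta|\le1-\Delta/\gamma$. Also,
$$\mathbb E[v(x,c')(\ell_\theta-\eta)]\le\mathbb E(\nu-\eta)_+=\alpha\big(C(\theta;c')-\eta\big).$$
Substituting these three bounds into (10),
$$\Delta\le\frac{\tau(1-\alpha)}4+\frac{\delta(1-\Delta/\gamma)}{\alpha\tau}.$$
The infimum over $\tau$ yields $\Delta^2\le\delta(\gamma-\Delta)$. Together with $\Delta\le1-\alpha$, this is $\Delta\le\chi(\delta)$. It also shows that $\chi(\delta)\le\sqrt{\gamma\delta}$. ∎

## C Lower Bound Constructions

Throughout, $x$ is constant and $y=(y_1,y_2)$ has i.i.d. Bernoulli coordinates. Unless stated otherwise, there are two models, and model $j$ has loss $My_j$. The quadrant $[0,\infty)^2$ carries the $\ell_1$ metric and has basis vectors $e_1,e_2$.

### C.1 A common calculation

For $0<s\le1$, let $p=s^2/(\rho+s^2)$ be the Bernoulli parameter, and let $D=\alpha s/(Lp)$. Suppose that $c=(\kappa_1Dy_1,\kappa_2Dy_2)$ with $\kappa_1,\kappa_2\in[0,1]$. Then
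$$R_L(j)=Mp+\kappa_jMs(1-p),\qquad\text{where }\ s(1-p)=\frac{\rho s}{\rho+s^2}.\tag{11}$$
Indeed, by independence of the coordinates, any feasible $w$ satisfies
$$\mathbb E[wy_j]-p=p(1-p)\big(\mathbb E[w\mid y_j=1]-\mathbb E[w\mid y_j=0]\big)\le p(1-p)\frac L\alpha\kappa_jD .$$
Equality holds for $w=1-\kappa_js+Lc_j/\alpha$, which is nonnegative and has mean 1 and variance $\kappa_j^2\rho$.

If $\kappa_j=0$, then $c$ is independent of $y_j$, so $R_\infty(j)=Mp$. If $\kappa_j=1$, then (11) equals $Mp+M\sqrt{\rho p(1-p)}$, which bounds $R_\infty(j)$ by Cauchy–Schwarz. In both cases $R_L(j)=R_\infty(j)$.

### C.2 Proof of Proposition 4

The case $a=b=0$ is trivial, so assume $K_ga+b>0$.

**Part 1.** Let $\epsilon=\frac L\alpha(K_ga+b)$ and $s=\min\{\epsilon,1,\sqrt\rho\}$. In both problems, take $\bar c=\bar D(y_1,y_2)$ with $\bar D=sa/(\epsilon p)$. In problem $j$, take
$$c=Dy_je_j,\qquad f(c)=(\bar D/D)\,c,\qquad g(\bar c)=K_g\bar c_je_j .$$
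Since $pD=(s/\epsilon)(K_ga+b)$, the alignment errors are
$$A_f=p\bar D=\frac s\epsilon a\le a,\qquad A_g=p(D-K_g\bar D)=\frac s\epsilon b\le b .$$
By Section C.1, condition (S) holds, and model $j$ has excess risk $Ms(1-p)=M\psi(\epsilon)$ in problem $j$.

*Remark.* Requiring the normalized conditional risk to be $L$-Lipschitz for every $\eta$, instead of (S), changes little. For $\epsilon\le1$, repeat the construction with $s=\epsilon$ and $p=\alpha^2\epsilon^2$. The normalized conditional risk then changes by at most $p^{-1/2}=LD$ between the two values of $c$, so the stronger condition holds. The weight $1+\sqrt{\rho/(p(1-p))}\,(y_j-p)$ is nonnegative because $p\le\alpha^2$. It gives excess risk $M\sqrt{\rho p(1-p)}\ge(1-\alpha^2)M\epsilon$.

**Part 2.** Rescale so that $M=1$. Let $\delta=\lambda(K_ga+b)$ and $G=\chi(\delta)$, and define
$$\tau=\frac G{1-\alpha}\in(0,1],\qquad q=\frac{\alpha(1-\tau)}{1-\alpha\tau},\qquad\sigma=\frac{K_ga}{K_ga+b},\qquad D=\frac\tau\lambda .$$
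Independently for $j=1,2$, draw three bits:

- $y_j$ is Bernoulli$(\alpha\tau)$.
- $z_j=1$ if $y_j=1$, and otherwise $z_j$ is Bernoulli$(q)$.
- $\bar z_j=z_j$ with probability $\sigma$, and otherwise $\bar z_j$ is a fresh Bernoulli$(q)$ draw.

In both problems, let $\bar c=(D/K_g)(\bar z_1,\bar z_2)$. In problem $j$, let $c=Dz_j\in\mathbb R$ and $g(\bar c)=K_g\bar c_j$. The kernel $f$ generates bit $j$ from $z_j=\mathbf 1\{c>0\}$ by the rule above, draws the other bit from Bernoulli$(q)$, and scales both by $D/K_g$.

Given $y_i=0$, both $z_i$ and $\bar z_i$ are Bernoulli$(q)$. Given $y_i=1$, their success probabilities are $1$ and $q+\sigma(1-q)$. Hence $K_gA_f=\sigma H$ and $A_g=(1-\sigma)H$, where $H=D\alpha\tau(1-q)$. Moreover,
$$\lambda H=\frac{\alpha(1-\alpha)\tau^2}{1-\alpha\tau}=\frac{G^2}{\gamma-G}\le\delta .$$
This gives $A_f\le a$ and $A_g\le b$.

In problem $j$, the conditional risk of model $j$ is $\tau z_j=\lambda c$, and $\mathbb P(z_j=1)=\alpha$. Its $C$ risk is therefore $\tau$. The other model has constant conditional risk $\alpha\tau$. The difference is $(1-\alpha)\tau=G$. ∎

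### C.3 Proof of Proposition 5

We use the notation of Section C.1. Note that $p/s\to0$ as $s\to0$.

**(i)** Take $c=Dy_1e_1$ and $\bar c=c/K_g$, with the two scalings as alignments. By (11),
$$\bar R_L(1)=Mp+Ms(1-p)/K_g,\qquad R_L(1)=Mp+Ms(1-p).$$
Give model 2 a constant loss slightly above $\bar R_L(1)$. Then (S) holds and $\bar R_L$ selects model 1. The risk ratio can be made arbitrarily close to $K_g$ by taking $s$ small.

**(ii)** Take $\bar c=(D/K_g)(y_1,y_2)$. In problem $j$, set $\kappa_j=1$ and $\kappa_{3-j}=1/(K_fK_g)$. The diagonal maps between $c$ and $\bar c$ have zero error and Lipschitz constants at most $K_f$ and $K_g$. By (11), the risk ratio of model $j$ in problem $j$ tends to $K_fK_g$ as $s\to0$.

**(iii)** Take $s=\min\{1,\sqrt\rho\}$ and $\bar c=\zeta Dy_1e_1$ for a small $\zeta\in(0,1)$. Give model 2 the constant loss $Mp+M\psi(1)/2$.

In the first problem, $c=\bar c/\zeta$. Here $K_g=1/\zeta$ and $\epsilon=0$, and model 1 has excess risk $M\psi(1)/2$.

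In the second problem, $c=0$ and $f=g=0$. Here $K_g=1$, $A_g=0$ and $\epsilon=\zeta s$, and model 2 has excess risk $M\psi(1)/2$. Both problems satisfy (S). ∎
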